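\documentclass[11pt]{article}
\usepackage[includeheadfoot,margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sudakov Meets Santal\'o: A Square-Root Law for Gibbs Measures and Near-Maximizers of Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
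\maketitle

\begin{abstract}
Sudakov minoration shows that a Gaussian process on $N$ points at mutual distance at least $a$ has a large maximum. We ask how many points can compete for that maximum. We determine, up to $o(\log N)$ and at every inverse temperature $\beta$, the largest possible quenched entropy of the Gibbs measure of such a process. Independent variables are extremal until half of the entropy is lost, whereas the other half need not be exhausted until $\beta a$ is of order $N$. We also determine the largest possible expected number of points within $\eps\ge a$ of the maximum, up to a factor polynomial in $\eps/a$ and independent of $N$. It is $\sqrt N e^{\eps^2/a^2}$ as long as $\eps\le\frac a2\sqrt{\log N}$. This follows from a bound, free of $N$, on the expected number of near-maximizers shared by two independent copies of the process. The proofs rest on the functional Santal\'o inequality. As an application, we find the exact range of temperatures in which the Random Energy Model has maximal entropy.
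\end{abstract}

\section{Introduction and informal summary of results}

Comparison with independent variables is one of the basic tools in the study of Gaussian extremes. Let $X=(X_t)_{t\in T}$ be a Gaussian process on a finite set, and put $d(s,t):=\Var[X_s-X_t]^{1/2}$. Call $X$ \emph{$a$-separated} if $d(s,t)\ge a>0$ whenever $s\ne t$. By the Sudakov--Fernique inequality, i.i.d.\ $\cN(0,a^2/2)$ variables have the smallest expected maximum among centered $a$-separated processes on $T$. This gives Sudakov's bound $\Ex\max_tX_t\gtrsim a\sqrt{\log|T|}$.

\citet{CR25} studied versions of this bound at positive temperature. Consider the random Gibbs measure
\[
\nu_\beta(t):=\frac{e^{\beta X_t}}{\sum_{s\in T}e^{\beta X_s}},\qquad \beta\ge0 .
\]
In their estimates for the quenched Gibbs average $g(\beta):=\Ex\sum_t\nu_\beta(t)X_t$, the place of $\log|T|$ is taken by
\[
\Ex D(\nu_\beta\|\nu_0)=\log|T|-\Ex H(\nu_\beta),
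\]
where $D$ is relative entropy and $H$ is Shannon entropy. Separation makes the maximizer almost surely unique, so $H(\nu_\beta)\to0$ as $\beta\to\infty$, and the classical inequalities reappear. The question of this paper is how much separation says about that convergence. \emph{How much entropy can the Gibbs measure of an $a$-separated process retain, and how many points can be close to the maximum?}

For $N$ independent variables, the entropy is $o(\log N)$ once $\beta a\ge2\sqrt{\log N}$. One might expect larger distances only to speed things up, but they do not. Evaluate a random linear functional on the vertices of a regular $N$-gon with side $a$. The radius is of order $Na$, so about $\sqrt N$ vertices have values within $a$ of the maximum. Our results show that this example and the independent one together account for the worst case, in any dimension.

Let $\cG(N,a)$ be the class of centered $a$-separated Gaussian processes with at most $N$ indices. Throughout, $N\ge2$ and $L:=\log N$. Write
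\[
A_\eps(X):=\Big\{t\in T: X_t\ge\max_{s\in T}X_s-\eps\Big\}
\]
for the set of near-maximizers. We prove the following.
\begin{enumerate}
\item Uniformly in $\beta\ge0$,
\[
\sup_{X\in\cG(N,a)}\Ex H(\nu_\beta)=\Theta(L,\beta a)+O(L^{3/4}),
\]
where
\begin{equation}\label{eq:Theta}
\Theta(L,u):=\max\Big\{L-\frac{u^2}4,\ \frac{L-\log(1+u)}2,\ 0\Big\}.
\end{equation}
The upper bound also holds with high probability. In particular, the relative entropy obeys a Sudakov minoration of its own, in which both constants are sharp:
\[
\Ex D(\nu_\beta\|\nu_0)\ge\min\Big\{\frac{\beta^2a^2}4,\ \frac12\log|T|\Big\}-o(\log|T|).
\]
\item For every $a$-separated process, with arbitrary means, and for every $q\ge2$,
\begin{equation}\label{eq:introq}
\sum_{t\in T}\Pb[t\in A_\eps(X)]^q\lesssim\Big(1+\frac\eps a\Big)^5\exp\Big(\frac q{q-1}\cdot\frac{\eps^2}{a^2}\Big).
\end{equation}
The right side does not involve $|T|$, the variances, or the expected maximum. For $q=2$, the left side is the expected number of near-maximizers common to two independent copies of $X$. The constant $q/(q-1)$ is optimal, and no bound free of $|T|$ holds for $q<2$.
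\item For all $N$ and all $u=\eps/a\ge1$,
\[
(1+u)^{-3/2}e^{\Psi(L,u)}\lesssim\sup_{X\in\cG(N,a)}\Ex|A_\eps(X)|\lesssim(1+u)^{5/2}e^{\Psi(L,u)},
\]
where
\begin{equation}\label{eq:Psi}
\Psi(L,u):=\begin{cases}\frac12L+u^2,&u\le\frac12\sqrt L,\\[2pt]
L-(\sqrt L-u)_+^2,&u\ge\frac12\sqrt L.\end{cases}
\end{equation}
For fixed $\eps/a\ge1$, the worst case is therefore of order exactly $\sqrt N$.
\end{enumerate}
The main step toward \eqref{eq:introq} is a small-ball inequality. Every centered $a$-separated process satisfies
\begin{equation}\label{eq:introsb}
\Pb\Big[\max_tX_t-\min_tX_t\le2ra\Big]\le\frac{14(1+r)^3e^{r^2}}{|T|},\qquad r\ge0.
\end{equation}
It implies both Sudakov minoration with its asymptotically sharp constant and Blichfeldt's exponent $2^{-n/2}$ for the density of sphere packings in $\R^n$.

\subsection{Related work}

Multiscale upper and lower bounds on expected soft maxima were obtained by \citet{CR26}, and bounds of the same kind for entropic optimal transport by \citet{Liu26}. Estimates of soft maxima up to constant factors do not decide our question. Indeed, $\Ex D(\nu_\beta\|\nu_0)$ is $\beta$ times the difference between the quenched Gibbs average and the quenched free energy. For the polygon with $a=\beta=1$, both are of order $N$, while their difference is at most $\log N$.

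Near-maximizers have been studied in connection with superconcentration and multiple peaks \citep{Chatterjee14,CDD13,DEZ15}. From this literature we borrow the idea of splitting the process into two independent parts and testing one on the level sets of the other. \citet{Ota26} gives sharp bounds on the diameter and Gaussian width of $A_\eps$ in terms of the expected maximum. Combined with Sudakov minoration, they yield $\Ex\log|A_\eps|\lesssim\eps a^{-2}\,\Ex\max_tX_t$. This is strong when the expected maximum is small, but gives no information once it exceeds $a^2\eps^{-1}\log N$. \citet{Shen26} bounds $\Pb[|A_\eps|\ge k]$ by powers of $\eps$, under additional conditions on the covariance. Our bounds assume only separation. We know of no earlier bound of the form $N^{1-c}$ in this generality.

The connection between small-ball probabilities and metric entropy goes back to \citet{KL93}. \citet{Mourtada26} characterizes the logarithm of a Gaussian small-ball probability up to universal constant factors, and relates it to the Wills functional. Estimates of that precision give an unspecified power of $|T|$ in \eqref{eq:introsb}, whereas we need the power $1$ and the exact coefficient of $r^2$. The Wills functional is compared with packing numbers by \citet{Mourtada23}, \citet{PZ26}, and \citet{DGZ26}, and point counts in terms of intrinsic volumes are classical in discrete geometry \citep{GW86}. Our Lemma~\ref{lm:packing} belongs to this family and uses the centroid argument of \citet{Blichfeldt29}.

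\subsection{Organization of the paper}

Section~\ref{sec:prelim} states the known inequalities that we use, describes the two extremal examples, and proves a lemma on covariance matrices. Section~\ref{sec:entropy} treats the quenched entropy and Section~\ref{sec:near} treats near-maximizers; these two sections are independent of each other. Section~\ref{sec:REM} applies the results to the Random Energy Model.

\section{Preliminaries and auxiliary results}\label{sec:prelim}

Replacing $(X,\beta,\eps)$ by $(X/a,\beta a,\eps/a)$, we take $a=1$ in all proofs. We realize a centered process as $X_t=G\cdot t$, where $T\subset\R^n$ and $G$ has the standard Gaussian law $\gamma$. Then $d$ is the Euclidean distance. The letters $c,C$ denote positive universal constants. We write $I(\cdot\,;\cdot)$ for mutual information, $\mathsf h$ for differential entropy, and
\[
H_{1+\eta}(\nu):=-\frac1\eta\log\sum_t\nu(t)^{1+\eta}\le H(\nu),\qquad\eta>0,
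\]
for R\'enyi entropy.

\subsection{Three functional inequalities}

Let $V:\R^n\to\R$ be convex with $\int e^{-V}<\infty$, and let $V^*(y):=\sup_x\{x\cdot y-V(x)\}$. The \emph{functional Santal\'o inequality} \citep{AKM04} states that
\begin{equation}\label{eq:santalo}
\int e^{-V}\int e^{-V^*}\le(2\pi)^n\qquad\text{whenever }\int xe^{-V(x)}\dd x=0.
\end{equation}
One of its consequences is the \emph{reverse logarithmic Sobolev inequality} \citep{AKSW12,CFGLSW16}. If $V$ is also smooth and $Y$ has density proportional to $e^{-V}$, centered or not, then
\begin{equation}\label{eq:rlsi}
\mathsf h(Y)\le\frac n2\log(2\pi e)-\frac12\Ex\log\det\nabla^2V(Y).
\end{equation}
Finally, let $G,G'$ be jointly Gaussian standard vectors with $\Ex[G_iG'_j]=\rho\one\{i=j\}$, where $0\le\rho<1$. \emph{Reverse hypercontractivity} \citep{Borell82,CDP15} gives, for all Borel sets $A,B$,
\begin{equation}\label{eq:revhyp}
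\Pb[G\in A,\ G'\in B]\ge\big(\gamma(A)\gamma(B)\big)^{1/(1-\rho)}.
\end{equation}

\subsection{Two examples}

The \emph{independent process} on $M$ points consists of $M$ i.i.d.\ $\cN(0,1/2)$ variables. The \emph{polygon process} on $M$ points is
\[
X_j:=\frac M4\Big(G_1\cos\frac{2\pi j}M+G_2\sin\frac{2\pi j}M\Big),\qquad j=1,\dots,M.
\]
Both are $1$-separated, the second because $\frac M2\sin\frac\pi M\ge1$ for $M\ge2$. For the polygon, let $R:=|(G_1,G_2)|$, and let $\vartheta_j\in(-\pi,\pi]$ be the angle from $(G_1,G_2)$ to the $j$th vertex. The angles are equally spaced on the circle, and each is uniformly distributed and independent of $R$. We have
\begin{equation}\label{eq:polygon}
\max_iX_i-X_j\le\frac{MR}4(1-\cos\vartheta_j)\le\frac{MR\vartheta_j^2}8.
\end{equation}

\subsection{The covariance of a distribution on a separated set}

A distribution with large entropy on a separated set must have a large covariance matrix, in the following sense.

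\begin{lemma}\label{lm:cov}
Let $\nu$ be a strictly positive probability measure on a finite $1$-separated set $T\subset\R^n$, with covariance matrix $\Sigma$. For $b\ge0$, put $F_\nu(b):=\frac12\log\det(I+4b\Sigma)$. Then
\begin{equation}\label{eq:cov1}
F_\nu(b)\ge H(\nu)-\sqrt{|T|}\,e^{-b/4}.
\end{equation}
Moreover, if $0<\eta\le1$ and $h:=H_{1+\eta}(\nu)\ge2/\eta$, then
\begin{equation}\label{eq:cov2}
F_\nu(b)\ge\min\{h,b\}+\frac12\log(1+b)-2\sqrt h-\frac2\eta.
\end{equation}
\end{lemma}

\begin{proof}
We first compare $T$ with a regular simplex. This is a special case of the entropic Kneser--Poulsen theorem of \citet{AL25}, and we include the short argument. Let $\tau\sim\nu$, let $(e_t)$ be the standard basis of $\R^T$, and let $Z,Z'$ be standard Gaussian vectors, with $\tau,Z,Z'$ independent. Define
\[
J(v,w):=I\big(\tau;\ \sqrt v\,\tau+Z,\ \sqrt w\,e_\tau+Z'\big).
\]
Let $\tau'$ be a conditionally independent copy of $\tau$ given the two observations. We apply the I-MMSE formula \citep{GSV05} to each observation, conditionally on the other, and get
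\[
\partial_vJ=\tfrac14\Ex|\tau-\tau'|^2\ge\tfrac14\Pb[\tau\ne\tau'],\qquad
\partial_wJ=\tfrac14\Ex|e_\tau-e_{\tau'}|^2=\tfrac12\Pb[\tau\ne\tau'].
\]
Hence $J$ is nondecreasing along the segment from $(0,2b)$ to $(4b,0)$. Gaussian laws maximize entropy for a given covariance, so $F_\nu(b)\ge J(4b,0)\ge J(0,2b)$. Next,
\[
J(0,2b)=-\Ex\log\Big(\nu(\tau)+e^{-b-\sqrt{2b}Z'_\tau}\sum_{t\ne\tau}\nu(t)e^{\sqrt{2b}Z'_t-b}\Big).
\]
Given $\tau$ and $Z'_\tau$, the sum has mean at most $1$. Jensen's inequality therefore yields
\begin{equation}\label{eq:cov0}
F_\nu(b)\ge-\Ex\log\big(\nu(\tau)+e^{-b-\sqrt{2b}\zeta}\big),
\end{equation}
where $\zeta\sim\cN(0,1)$ is independent of $\tau$. Since $\log(1+x)\le\sqrt x$, the right side is at least $H(\nu)-e^{-b/4}\sum_t\sqrt{\nu(t)}$. This proves \eqref{eq:cov1}.

For \eqref{eq:cov2}, put $b_0:=\min\{h,b\}$ and $\xi:=-\log\nu(\tau)$. We have $\Ex e^{\eta(h-\xi)}=1$, so $\Ex(h-\xi)_+\le1/\eta$. Thus \eqref{eq:cov0} gives
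\[
F_\nu(b_0)\ge\Ex\min\{\xi,\ b_0+\sqrt{2b_0}\,\zeta\}-\log2\ge b_0-\sqrt{b_0}-\frac2\eta.
\]
Also $\max_t\nu(t)^{1+\eta}\le e^{-\eta h}\le e^{-2}$, so $\max_t\nu(t)\le\frac12$ and
\[
\tr\Sigma=\frac12\sum_{s,t}\nu(s)\nu(t)|s-t|^2\ge\frac14.
\]
In terms of the eigenvalues $\sigma_i$ of $\Sigma$,
\[
e^{2F_\nu(b)-2F_\nu(b_0)}=\prod_i\Big(1+\frac{4(b-b_0)\sigma_i}{1+4b_0\sigma_i}\Big)
\ge1+\frac{4(b-b_0)\tr\Sigma}{1+4b_0\tr\Sigma}\ge\frac{1+b}{1+b_0}.
\]
Combining these bounds with $\frac12\log(1+b_0)\le\sqrt{b_0}\le\sqrt h$ proves \eqref{eq:cov2}.
\end{proof}

\section{Upper and lower bounds on the quenched entropy}\label{sec:entropy}

Let $\tau$ be a sample from the Gibbs measure. Conditionally on $\tau$, the disorder $G$ has a log-concave law, whose curvature grows with the covariance of the Gibbs measure. Suppose that the Gibbs measure has entropy $H$ at a low temperature. By Lemma~\ref{lm:cov} its covariance is large, and then \eqref{eq:rlsi} shows that $\tau$ carries at least about $H$ nats of information on $G$. Since $H(\tau\mid G)+I(\tau;G)\le\log N$, this leaves room only for $H\le\frac12\log N$.

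\subsection{Upper bound via the reverse logarithmic Sobolev inequality}

To obtain tail bounds and the sharp constant at high temperature, we carry out this argument under a tilted law of the disorder. The tilt is chosen to preserve conditional log-concavity. Write $\nu^x_\beta$ for the Gibbs measure when $G=x$.

\begin{lemma}\label{lm:tilt}
Let $\beta\ge0$ and $0<\eta<1$, and put $\theta:=\eta^2/(1+\eta)$. Let $Q$ be the probability measure proportional to $\exp(\theta H_{1+\eta}(\nu_\beta^x))\,\gamma(\mathrm dx)$. Then
\[
\int\Big[H(\nu^x_\beta)+F_{\nu^x_\beta}\Big(\frac{(1-\eta)\beta^2}4\Big)\Big]Q(\mathrm dx)\le\Big(1+\frac{3\eta}2\Big)\log|T|.
\]
The same inequality holds with $\eta=0$ and $Q=\gamma$.
\end{lemma}

\begin{proof}
Let $\Lambda(x):=\log\sum_te^{\beta x\cdot t}$. Its Hessian is $\beta^2\Sigma^x$, where $\Sigma^x$ is the covariance matrix of $\nu^x_\beta$. Put $\alpha:=1+\eta$ and
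\[
U(x):=\Lambda(x)-\frac1\alpha\Lambda(\alpha x)=\frac\eta\alpha H_\alpha(\nu^x_\beta),
\]
with $U=0$ if $\eta=0$. Then $Q\propto e^{\eta U}\gamma$ and $0\le U\le\log|T|$. Moreover,
\begin{align*}
x\cdot\nabla U(x)&=\beta\sum_t\nu^x_\beta(t)\,x\cdot t-\beta\sum_t\nu^x_{\alpha\beta}(t)\,x\cdot t\\
&\ge\Lambda(x)-H(\nu^x_\beta)-\beta\max_tx\cdot t\ \ge\ -\log|T|.
\end{align*}
Let $Y\sim Q$. Integration by parts gives $\Ex|Y|^2=n+\eta\,\Ex[Y\cdot\nabla U(Y)]\ge n-\eta\log|T|$. Therefore
\begin{align*}
\mathsf h(Y)&=\frac n2\log(2\pi)+\frac12\Ex|Y|^2-\eta\,\Ex U(Y)+\log\int e^{\eta U}\dd\gamma\\
&\ge\frac n2\log(2\pi e)-\frac{3\eta}2\log|T|.
\end{align*}
Given $Y$, sample $\tau$ from $\nu^Y_\beta$. The conditional density of $Y$ given $\tau=t$ is proportional to $e^{-V_t}$, where
\[
V_t(x)=\frac{|x|^2}2-\beta x\cdot t+(1-\eta)\Lambda(x)+\frac\eta\alpha\Lambda(\alpha x).
\]
Since $\Lambda$ is convex, $\nabla^2V_t(x)\succeq I+(1-\eta)\beta^2\Sigma^x$. We apply \eqref{eq:rlsi} for each $t$ and average, obtaining
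\[
I(\tau;Y)=\mathsf h(Y)-\mathsf h(Y\mid\tau)\ge\frac12\Ex\log\det\big(I+(1-\eta)\beta^2\Sigma^Y\big)-\frac{3\eta}2\log|T|.
\]
On the other hand, $I(\tau;Y)\le\log|T|-\Ex H(\nu^Y_\beta)$. The two bounds give the lemma.
\end{proof}

\begin{theorem}\label{thm:entropy}
Let $X\in\cG(N,a)$ and $\beta\ge0$. With $\Theta$ as in \eqref{eq:Theta},
\[
\Ex H(\nu_\beta)\le\Theta(L,\beta a)+9L^{3/4},
\]
and, for every $v\ge0$,
\[
\Pb\big[H(\nu_\beta)\ge\Theta(L,\beta a)+9L^{3/4}+v\big]\le e^{-v/(2\sqrt L)}.
\]
If $\beta a\ge\sqrt{8L}$, then also $\Ex H(\nu_\beta)\le\frac12(L+1)$.
\end{theorem}

\begin{proof}
Put $b:=\beta^2/4$. Lemma~\ref{lm:tilt} with $\eta=0$ and \eqref{eq:cov1} give $2\,\Ex H(\nu_\beta)\le L+\sqrt Ne^{-b/4}$. This proves the last assertion.

If $L<6^4$, the other two assertions follow from $H(\nu_\beta)\le L$. So assume that $\eta:=L^{-1/4}\le\frac16$, and note that $\eta L=L^{3/4}$. Set
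\[
\theta:=\frac{\eta^2}{1+\eta}\ge\frac1{2\sqrt L},\qquad
\beta_1:=\frac\beta{1+\eta},\qquad
b_1:=\frac{(1-\eta)\beta_1^2}4\ge(1-3\eta)b.
\]
Define
\[
h(x):=H_{1+\eta}(\nu^x_{\beta_1}),\qquad\bar h:=\frac1\theta\log\int e^{\theta h}\dd\gamma.
\]
For fixed $x$, the function $\psi(\lambda):=\log\sum_te^{\lambda x\cdot t}$ is convex. Hence $\psi(\beta_1)\ge\psi(\beta)-\eta\beta_1\psi'(\beta)$, and
\[
h(x)=\frac{(1+\eta)\psi(\beta_1)-\psi(\beta)}\eta\ge\psi(\beta)-\beta\psi'(\beta)=H(\nu^x_\beta).
\]
It follows that $\Ex e^{\theta H(\nu_\beta)}\le e^{\theta\bar h}$. By the inequalities of Jensen and Markov, it is enough to prove
\begin{equation}\label{eq:hbar}
\bar h\le\Theta(L,\beta)+9\eta L.
\end{equation}

Apply Lemma~\ref{lm:tilt} at inverse temperature $\beta_1$. Here $\mathrm dQ/\mathrm d\gamma=e^{\theta(h-\bar h)}$, so
\[
Q\{h<\bar h-2\eta L\}\le e^{-2\theta\eta L}\le e^{-1/\eta}\le\eta.
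\]
The integrand in the lemma is nonnegative, and $h(x)\le H(\nu^x_{\beta_1})$. Consequently there is a point $x$ at which $\nu:=\nu^x_{\beta_1}$ and $h:=h(x)$ satisfy
\begin{equation}\label{eq:point}
h\ge\bar h-2\eta L,\qquad h+F_\nu(b_1)\le\frac{1+3\eta/2}{1-\eta}L\le L+3\eta L.
\end{equation}
If $h<2/\eta$, then \eqref{eq:hbar} follows at once. Otherwise we may use \eqref{eq:cov2}. Since $h\le L$ and $b_1\ge(1-3\eta)b\ge\beta^2/8$,
\[
\min\{h,b_1\}\ge\min\{h,b\}-3\eta L,\qquad 1+b_1\ge\frac{(1+\beta)^2}9.
\]
Substituting into \eqref{eq:point}, we find
\[
h+\min\{h,b\}+\log(1+\beta)\le L+6\eta L+2\sqrt L+\frac2\eta+\log3\le L+7\eta L.
\]
If $h\ge b$, this gives $h\le L-b+7\eta L$. If $h<b$, it gives $2h\le L-\log(1+\beta)+7\eta L$. In both cases $h\le\Theta(L,\beta)+7\eta L$, and \eqref{eq:hbar} follows from \eqref{eq:point}.
\end{proof}

\noindent Since $\|\nu\|_2^2\ge e^{-H(\nu)}$, the theorem also bounds the participation ratio: $\Ex\|\nu_\beta\|_2^2\ge(eN)^{-1/2}$ whenever $\beta a\ge\sqrt{8\log N}$.

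\subsection{A matching lower bound}

\begin{theorem}\label{thm:entropy_lower}
For all $N\ge2$, $a>0$, and $\beta\ge0$, there is a centered $a$-separated process on exactly $N$ points with $\Ex H(\nu_\beta)\ge\Theta(L,\beta a)-7$.
\end{theorem}

\begin{proof}
For the independent process, Lemmas~1 and~2 of \citet{CR25} show that $g(\beta)/\beta=\frac12(1-\Ex\|\nu_\beta\|_2^2)$ and that this quantity is nonincreasing in $\beta$. Hence
\[
L-\Ex H(\nu_\beta)=\beta g(\beta)-\int_0^\beta g(\lambda)\dd\lambda\le\frac{\beta g(\beta)}2\le\frac{\beta^2}4.
\]
This matches the first term in \eqref{eq:Theta}.

For the second term, we may assume $N\ge1+\beta$. Take the polygon process, and let $k:=\lceil\sqrt{N/(1+\beta)}\,\rceil$, so that $k\le N$ and $k^2\le4N/(1+\beta)$. At least $k$ vertices have $|\vartheta_j|\le\pi k/N$. By \eqref{eq:polygon}, each of them satisfies $\beta(\max_iX_i-X_j)\le\pi^2R/2$. Thus
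\[
H(\nu_\beta)\ge-\log\max_j\nu_\beta(j)=\log\sum_je^{-\beta(\max_iX_i-X_j)}\ge\log k-\frac{\pi^2R}2.
\]
Taking expectations and using $\Ex R=\sqrt{\pi/2}$ finishes the proof.
\end{proof}

\section{Upper and lower bounds on the number of near-maximizers}\label{sec:near}

We always have $\log|A_\eps|\le H(\nu_\beta)+\beta\eps$. Theorem~\ref{thm:entropy} therefore already gives
\[
\Ex\log|A_\eps|\le\tfrac12(L+1)+\frac\eps a\sqrt{8L}.
\]
In this section we bound $\Ex|A_\eps|$ itself, and replace the last term by the correct one, $\eps^2/a^2$. The argument uses two replicas of the disorder and the small-ball inequality \eqref{eq:introsb}, which we prove first.

\subsection{Two estimates for the Wills functional}

For a nonempty compact convex set $K\subset\R^n$, let $h_K(x):=\max_{p\in K}x\cdot p$. The Wills functional, in its Gaussian normalization, is
\[
W(K):=(2\pi)^{-n/2}\int_{\R^n}e^{-\dist(y,K)^2/2}\dd y\ \ge1.
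\]
The next lemma bounds the size of a separated set by the Wills functional of a dilate of its convex hull. The appropriate dilation depends on the set, so we average over all of them.

\begin{lemma}\label{lm:packing}
Let $T\subset\R^n$ be finite and $1$-separated, and let $K:=\conv T$. For an integer $k\ge1$, put $c_k:=\frac k{4(k+1)}$. Then
\[
|T|\le k\int_0^\infty W(\lambda K)\,2c_k\lambda e^{-c_k\lambda^2}\dd\lambda.
\]
\end{lemma}

\begin{proof}
Since $W\ge1$, we may assume $|T|>k$. For $s\in T$ and $x\in\R^n$, let $B_s(x)$ be the positive part of the $k$th largest of the numbers
\[
\frac{2x\cdot(t-s)}{|t-s|^2},\qquad t\in T\setminus\{s\}.
\]
Fix $\lambda>0$. We establish two properties of these thresholds.

First, for every $y\in\R^n$,
\begin{equation}\label{eq:rank}
\sum_{s\in T}\one\{B_s(y-\lambda s)<\lambda\}\le k.
\end{equation}
Indeed, with $x=y-\lambda s$, the inequality $|y-\lambda t|\le|y-\lambda s|$ is equivalent to $2x\cdot(t-s)\ge\lambda|t-s|^2$. So if $s$ contributes to the sum, then fewer than $k$ other points of $\lambda T$ are at least as close to $y$ as $\lambda s$ is. If $k+1$ points contributed, the farthest of them would violate this.

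Second, if $B:=B_s(x)<\lambda$, then
\begin{equation}\label{eq:gain}
\dist(\lambda s+x,\lambda K)^2\le|x|^2-2c_kB^2.
\end{equation}
This is clear when $B=0$. Otherwise there are distinct $t_1,\dots,t_k\in T\setminus\{s\}$ with $2x\cdot(t_i-s)\ge B|t_i-s|^2$. Put $t_0:=s$, and let $\bar t$ be the average of $t_0,\dots,t_k$. By convexity, $\lambda s+B(\bar t-s)\in\lambda K$. Hence the left side of \eqref{eq:gain} is at most
\begin{align*}
|x-B(\bar t-s)|^2&\le|x|^2-B^2\Big(\frac1{k+1}\sum_{i=0}^k|t_i-s|^2-|\bar t-s|^2\Big)\\
&=|x|^2-\frac{B^2}{2(k+1)^2}\sum_{i,j=0}^k|t_i-t_j|^2\\
&\le|x|^2-2c_kB^2,
\end{align*}
where the last step uses separation.

Now multiply \eqref{eq:rank} by the integrand defining $W(\lambda K)$ and integrate. In the term indexed by $s$, substitute $y=\lambda s+x$ and use \eqref{eq:gain}. This gives
\[
kW(\lambda K)\ge\sum_{s\in T}\Ex\Big[\one\{B_s(G)<\lambda\}\,e^{c_kB_s(G)^2}\Big].
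\]
Finally, integrate against $2c_k\lambda e^{-c_k\lambda^2}\dd\lambda$. Since $\int_B^\infty2c_k\lambda e^{-c_k\lambda^2}\dd\lambda=e^{-c_kB^2}$, each $s\in T$ contributes exactly $1$.
\end{proof}

The second estimate is \eqref{eq:santalo} combined with the Legendre duality between $\frac12\dist(\cdot,K)^2$ and $h_K+\frac12|\cdot|^2$. This duality was used to study the Wills functional by \citet{AHY21}, and we claim no novelty for this step.

\begin{lemma}\label{lm:wills}
For every nonempty compact convex $K\subset\R^n$,
\[
\Ex\exp\Big(-\frac{h_K(G)+h_K(-G)}2\Big)\le\frac1{W(K)}.
\]
\end{lemma}

\begin{proof}
Let $f_z(x):=e^{z\cdot x-h_K(x)}$. The smooth function $z\mapsto\Ex f_z(G)$ tends to infinity as $|z|\to\infty$, so it has a minimizer $z$. Its gradient vanishes there, which means that
\[
V(x):=h_K(x)-z\cdot x+\tfrac12|x|^2
\]
satisfies the centering condition in \eqref{eq:santalo}. For each $p\in K$ we have $h_K(x)\ge x\cdot p$, and so $V^*(y)\le\frac12|y+z-p|^2$. Hence $\int e^{-V^*}\ge(2\pi)^{n/2}W(K)$, and \eqref{eq:santalo} gives $\Ex f_z(G)\le1/W(K)$. The expectation in the lemma equals $\Ex\sqrt{f_z(G)f_z(-G)}$, which is at most $\Ex f_z(G)$ by the Cauchy--Schwarz inequality.
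\end{proof}

\subsection{A small-ball form of Sudakov minoration}

\begin{theorem}\label{thm:smallball}
Every centered $a$-separated Gaussian process on a finite set $T$ satisfies
\[
|T|\cdot\Pb\Big[\max_{t\in T}X_t-\min_{t\in T}X_t\le2ra\Big]\le14(1+r)^3e^{r^2}\qquad\text{for all }r\ge0.
\]
\end{theorem}

\begin{proof}
Denote the probability by $p$, and let $K:=\conv T$. Since $\max_tX_t-\min_tX_t=h_K(G)+h_K(-G)$, Markov's inequality and Lemma~\ref{lm:wills} give $p\,W(\lambda K)\le e^{\lambda r}$ for all $\lambda>0$. By Lemma~\ref{lm:packing} and integration by parts,
\begin{align*}
|T|\,p&\le k\int_0^\infty e^{\lambda r}\,2c_k\lambda e^{-c_k\lambda^2}\dd\lambda
=k\Big(1+r\int_0^\infty e^{\lambda r-c_k\lambda^2}\dd\lambda\Big)\\
&\le k\Big(1+r\sqrt{8\pi}\,e^{(1+1/k)r^2}\Big).
\end{align*}
With $k=\lfloor r^2\rfloor+1$, the right side is at most $(1+r^2)(1+14r)e^{r^2}$.
\end{proof}

\begin{remark}
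The power of $|T|$ is optimal, as the process $X_t=tG_1$ on $\{1,\dots,N\}$ shows. So is the coefficient of $r^2$: the theorem implies $\Ex\max_tX_t\ge(1-o(1))a\sqrt{\log|T|}$, which is an asymptotic equality for independent variables. One can also let $T$ consist of the centers of a sphere packing of $\R^n$ that lie in a ball of radius $\varrho$. The probability is then at least $\Pb[|G|\le ra/\varrho]$. Taking $r^2=n/2$ and $\varrho\to\infty$ bounds the density by $n^{O(1)}2^{-n/2}$, which is the exponential rate of \citet{Blichfeldt29}.
\end{remark}

\subsection{Upper bound via two replicas of the disorder}

Suppose that a point is nearly optimal for both $Y+Z$ and $Y-Z$. Then $Z$ must be almost constant on the level set of $Y$ through that point. By Theorem~\ref{thm:smallball}, the probability of this event cancels the size of the level set.

\begin{theorem}\label{thm:replicas}
Let $X$ be an $a$-separated Gaussian process on a finite set $T$, with arbitrary means. For all $q\ge2$ and $u=\eps/a>0$,
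\[
\sum_{t\in T}\Pb[t\in A_\eps(X)]^q\le C(1+u)^5\exp\Big(\frac q{q-1}u^2\Big).
\]
\end{theorem}

\begin{proof}
Write $X_t=\mu_t+G\cdot t$, and recall that $a=1$, so $\eps=u$. Let $G',G''$ be independent standard Gaussian vectors, and set
\[
\kappa:=\sqrt{1-1/q},\qquad G^\pm:=q^{-1/2}G'\pm\kappa G''.
\]
Then $G^+$ and $-G^-$ are standard Gaussian vectors with correlation $\rho=1-2/q\in[0,1)$. For any Borel set $A$, inequality \eqref{eq:revhyp} applied to $A$ and $-A$ gives $\Pb[G^+\in A,\ G^-\in A]\ge\gamma(A)^q$. With $X^\pm_t:=\mu_t+G^\pm\cdot t$, it follows that
\begin{equation}\label{eq:common}
\sum_t\Pb[t\in A_u(X)]^q\le\Ex\big|A_u(X^+)\cap A_u(X^-)\big|.
\end{equation}

We have $X^\pm=Y\pm\kappa Z$, where $Y_t:=\mu_t+q^{-1/2}G'\cdot t$ and $Z_t:=G''\cdot t$. The process $Z$ is centered, $1$-separated, and independent of $Y$. Let $t\in A_u(X^+)\cap A_u(X^-)$. Adding the inequalities $X_s^+\le X_t^++u$ and $X_{s'}^-\le X_t^-+u$ yields
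\begin{equation}\label{eq:add}
\kappa(Z_s-Z_{s'})\le2u+2Y_t-Y_s-Y_{s'}\qquad\text{for all }s,s'\in T.
\end{equation}
Taking $s=s'$ to be a maximizer of $Y$ shows that $Y_t\in[\max Y-u,\max Y]$.

Partition this interval into $j:=\lfloor6u^2\rfloor+1$ intervals of length $u/j$. Let $S_i$ be the set of indices at which $Y$ lies in the $i$th interval. If our point $t$ belongs to $S_i$, then \eqref{eq:add}, applied to $s,s'\in S_i$, gives
\[
\max_{S_i}Z-\min_{S_i}Z\le2r,\qquad\text{where }r:=\frac{(1+1/j)u}\kappa.
\]
Therefore, summing over the nonempty sets $S_i$,
\[
\big|A_u(X^+)\cap A_u(X^-)\big|\le\sum_i|S_i|\,\one\Big\{\max_{S_i}Z-\min_{S_i}Z\le2r\Big\}.
\]
The sets $S_i$ depend only on $Y$. Conditioning on $Y$ and applying Theorem~\ref{thm:smallball} to each of them, we bound the right side of \eqref{eq:common} by $14j(1+r)^3e^{r^2}$. Finally, $\kappa^{-2}=q/(q-1)\le2$, so that
\[
r\le3u,\qquad r^2\le\frac q{q-1}u^2+\frac{6u^2}j\le\frac q{q-1}u^2+1.
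\]
This proves the theorem.
\end{proof}

\begin{corollary}\label{cor:count}
Let $X$ be an $a$-separated Gaussian process with at most $N$ indices and arbitrary means. For all $u=\eps/a>0$, with $\Psi$ as in \eqref{eq:Psi},
\[
\Ex|A_\eps(X)|\le C(1+u)^{5/2}e^{\Psi(L,u)}.
\]
\end{corollary}

\begin{proof}
By H\"older's inequality and Theorem~\ref{thm:replicas}, for every $q\ge2$,
\[
\Ex|A_\eps(X)|\le C(1+u)^{5/2}\exp\Big(\Big(1-\frac1q\Big)L+\frac{u^2}{q-1}\Big).
\]
Take $q=2$ if $u\le\frac12\sqrt L$, and $1/q=1-u/\sqrt L$ if $\frac12\sqrt L<u<\sqrt L$. For $u\ge\sqrt L$, use $|A_\eps|\le N$.
\end{proof}

\noindent Because the means are arbitrary, the corollary applies to any function on any finite set $T\subset\mathbb Z^n$. After the perturbation $t\mapsto aG\cdot t$ is added, the expected number of points within $a$ of the optimum is $O(\sqrt{|T|})$, with a constant that depends on neither the function nor $n$.

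\subsection{A matching lower bound}

When $u\le\frac12\sqrt L$, we attain $\Psi$ with the sum of our two examples.

\begin{theorem}\label{thm:count_lower}
For all $N\ge2$ and $u=\eps/a\ge1$, there is an $X\in\cG(N,a)$ with
\[
\Ex|A_\eps(X)|\ge c(1+u)^{-3/2}e^{\Psi(L,u)}.
\]
\end{theorem}

\begin{proof}
Let $X'$ be the independent process on $M$ points, and let $v>0$. An index $i$ belongs to $A_v(X')$ if $X'_i\ge\sqrt{\log M}-v$ and all other coordinates are at most $\sqrt{\log M}$. These two events are independent. The second has probability at least $\frac12$, by a union bound and the estimate $\Pb[X'_1>y]\le\frac12e^{-y^2}$ for $y\ge0$. The standard lower bound on Gaussian tails then gives
\begin{equation}\label{eq:p_indep}
\Pb[i\in A_v(X')]\ge\frac{ce^{-y^2}}{1+y},\qquad y:=\big(\sqrt{\log M}-v\big)_+.
\end{equation}
If $u\ge\frac12\sqrt L$, take $M=N$ and $v=u$. Then $y\le u$, and the theorem follows.

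Next, let $X''$ be the polygon process on $J$ points. For $0<\delta\le1$, \eqref{eq:polygon} gives
\begin{equation}\label{eq:p_poly}
\Pb[j\in A_\delta(X'')]\ge\Pb[R\le2]\ \Pb\big[|\vartheta_j|\le2\sqrt{\delta/J}\,\big]\ge\tfrac12\sqrt{\delta/J}.
\end{equation}
If $1\le u<\frac12\sqrt L$, choose
\[
\delta:=\frac1{2u},\qquad v:=u-\delta,\qquad M:=\lfloor e^{4v^2}\rfloor\le N,\qquad J:=\lfloor N/M\rfloor.
\]
Take $X'$ and $X''$ independent, and put $X_{(i,j)}:=X'_i+X''_j$. This process belongs to $\cG(N,1)$, and $A_u(X)\supseteq A_v(X')\times A_\delta(X'')$. In \eqref{eq:p_indep} we now have $y\le v$. Hence
\[
\Ex|A_u(X)|\ge\frac{cMe^{-v^2}}{1+u}\sqrt{\delta J}\ge c(1+u)^{-3/2}\sqrt N\,e^{v^2}.
\]
Since $v^2\ge u^2-1$, the proof is complete.
\end{proof}

\noindent The same estimates show that Theorem~\ref{thm:replicas} is sharp. Apply \eqref{eq:p_indep} with $v=u$ and $M=\lfloor\exp(q^2u^2/(q-1)^2)\rfloor$, and let $u\to\infty$; this shows that the constant $q/(q-1)$ cannot be lowered. For $q<2$ and fixed $u$, \eqref{eq:p_poly} shows that the sum can grow like $|T|^{1-q/2}$. We have not determined the optimal powers of $1+u$.

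\section{Application: an extremal property of the random energy model}\label{sec:REM}

In the Random Energy Model (REM) of \citet{Derrida80} with $m$ spins, the $2^m$ configurations receive i.i.d.\ $\cN(0,m/2)$ energies. All distances are thus equal to $\sqrt m$. As $m\to\infty$, the quenched entropy per spin converges to $(\log2-\beta^2/4)_+$, and the model freezes at $\beta_c=2\sqrt{\log2}$ \citep{Bovier06}.

Gaussian interpolation shows that the REM has the smallest quenched pressure, at every temperature, among centered Gaussian systems on $2^m$ states whose distances are at least $\sqrt m$. Our results decide when it also has the largest entropy.

\begin{corollary}
For all fixed $\beta\ge0$ and $y>0$,
\begin{align*}
\lim_{m\to\infty}\frac1m\sup_{X\in\cG(2^m,\sqrt m)}\Ex H(\nu_\beta)&=\max\Big\{\log2-\frac{\beta^2}4,\ \frac{\log2}2\Big\},\\
\lim_{m\to\infty}\frac1m\sup_{X\in\cG(2^m,\sqrt m)}\log\Ex|A_{ym}(X)|&=\Psi(\log2,y).
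\end{align*}
In particular, the REM asymptotically maximizes the quenched entropy per spin if and only if $\beta\le\beta_c/\sqrt2$.
\end{corollary}

\begin{proof}
Take $L=m\log2$ and $a=\sqrt m$. The first limit follows from Theorems~\ref{thm:entropy} and~\ref{thm:entropy_lower}. The second follows from Corollary~\ref{cor:count} and Theorem~\ref{thm:count_lower}, because $\Psi(m\log2,y\sqrt m)=m\Psi(\log2,y)$. The first limit equals $(\log2-\beta^2/4)_+$ exactly when $\beta^2\le2\log2$.
\end{proof}

\noindent The threshold $\beta_c/\sqrt2$ is also the point beyond which the second moment of the REM partition function is no longer comparable to its squared mean. Past it, increasing all the distances can increase the entropy, and the polygon keeps $\frac12\log2$ per spin at every fixed positive temperature.

\end{document}
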